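\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm,times}
\usepackage{indentfirst}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle #1,#2 \rangle}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A query lower bound for quasiconvex zero-sum games\\ with a coupled constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rosen's coupled constraint game still has an equilibrium when convexity of the losses is weakened to quasiconvexity. We show that this extension has an algorithmic price, already for two players and zero sum. Our payoffs are smooth, quasiconvex--quasiconcave on the whole space and $1$-Lipschitz on the strategy sets, and the players share one convex quadratic constraint. With three variables per player and a fixed constraint, every randomized method based on local queries needs $\eps^{-\Omega(1)}$ of them to find an $\eps$-equilibrium. With at least $\ln(1/\eps)$ variables per player and a constraint depending on $\eps$, it needs $\Omega(1/\eps)$. In contrast, a number of queries polynomial in the dimension and in $\log(1/\eps)$ suffices if the payoff is convex--concave, or if the same payoffs are played on a product set.

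\bigskip

\noindent{\bf Keywords:} Generalized Nash Equilibrium; Generalized Convexity; Oracle Complexity

\bigskip

\noindent{\bf MSC (2020):} 91A10, 90C26, 90C47, 90C60
\end{abstract}

\section{Introduction}

Let two players choose strategies $x,y\in\R^n$ subject to a shared constraint $(x,y)\in\X$, where $\X$ is convex, compact and non-empty. Given $f:\R^n\times\R^n\to\R$, the first player's loss is $f$ and the second player's is $-f$. This is the zero-sum case of Rosen's \emph{jointly convex Generalized Nash Equilibrium Problem} (GNEP). For $\eps\ge0$, a point $(x,y)\in\X$ is an \emph{$\eps$-equilibrium} if
\[
f(x,y')-\eps\le f(x,y)\le f(x',y)+\eps\qquad\text{whenever }(x,y'),(x',y)\in\X .
\]

Exact equilibria of jointly convex GNEPs are known to exist, for any finite number of players, if each loss is continuous and, in its player's variable,
\begin{itemize}
\item convex (Rosen~\cite{Rosen}),
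\item pseudoconvex, the loss being of class $C^1$ (Facchinei, Fischer and Piccialli~\cite{FFP}),
\item semistrictly quasiconvex (Aussel and Dutta~\cite{AD}), or
\item quasiconvex (Bueno, Calder\'on and Cotrina~\cite{BCC}; see also~\cite{CC}).
\end{itemize}
The last three results rest on a reformulation as a variational inequality over $\X$. One may ask whether such a reformulation can be improved so that it also finds an equilibrium efficiently. For general losses the answer is negative already under convexity, since convex games contain the Brouwer problem~\cite{HPV}. The question therefore has content only for classes that are tractable under convexity, and the basic such class is that of zero-sum games. For smooth $f$ with bounded gradient, cutting planes find an $\eps$-equilibrium with a number of queries polynomial in $n$ and $\log(1/\eps)$ when either
\begin{itemize}
\item $f$ is convex--concave and $\X$ is arbitrary, or
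\item $f$ is pseudoconvex--pseudoconcave and $\X$ is a product.
\end{itemize}
Short proofs are given in Proposition~\ref{upper}.

On the other hand, several lower bounds are known for local equilibria of zero-sum games without generalized convexity. Daskalakis, Skoulakis and Zampetakis~\cite{DSZ} proved PPAD-hardness and an exponential query bound under jointly convex constraints. Bernasconi, Castiglioni, Celli and Farina~\cite{BCCF} extended the hardness to nonconvex--concave payoffs, and product constraints were treated in~\cite{BC,BCCH,KPSZ}. In high dimension the known bounds are larger than ours, but they do not impose quasiconvexity. Quasiconvexity on the whole space, as assumed in~\cite{BCC}, is a strong restriction. It gives saddle points on all products of convex compact sets~\cite{Sion}, and it makes each non-zero gradient carry information about a whole half-space.

In this note we show that the two tractable cases above have no common extension. Write $x=(a,s)$ and $y=(b,t)$, with $a,b\in\R^{n-1}$ and $s,t\in\R$, and for $\mu>0$ put
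\begin{equation}\label{X}
\begin{gathered}
K=\{(a,s): |a|\le2,\ 0\le s\le1\},\\
\X_\mu=\{(x,y)\in K\times K:\ t+\mu|a-b|^2\le s\}.
\end{gathered}
\end{equation}
We construct smooth payoffs, pseudoconvex--pseudoconcave on all of $\R^n\times\R^n$ and $1$-Lipschitz on $K\times K$, for which finding an $\eps$-equilibrium on the fixed set $\X_1\subset\R^3\times\R^3$ takes $\eps^{-\Omega(1)}$ queries. If $\mu$ may depend on $\eps$ and $n$, the exponent tends to $1$ as $n$ grows. The bounds are unconditional and hold for randomized methods, which may query anywhere, also at infeasible points.

Two ideas are borrowed. Hiding a fixed point at the end of a path goes back to~\cite{HPV}, and the use of a random path to~\cite{Aldous}. A thin shared constraint that makes the players imitate each other appears in~\cite{DSZ,BCCF}. The new step is to place two nested copies of the path in one payoff, one for each player, without losing global quasiconvexity.

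Section~\ref{prelim} describes the model and builds a family of hard fixed point problems. Section~\ref{main} turns them into games and proves the main result.

\section{Definitions, Notation and Preliminary Results}\label{prelim}

We write $|\cdot|$ for the Euclidean norm, $d=n-1$, and $B$ for the closed unit ball of $\R^d$. Derivatives are measured in operator norm. All constants hidden in $O(\cdot)$ are absolute; in particular, they do not depend on the dimension.

A function $g:\R^n\to\R$ is
\begin{itemize}
\item \emph{quasiconvex} if its sublevel sets are convex;
\item \emph{pseudoconvex} if it is differentiable and $g(z')<g(z)$ implies $\inner{\nabla g(z)}{z'-z}<0$.
\end{itemize}
Pseudoconvex functions are quasiconvex, and even semistrictly so. Conversely, a differentiable quasiconvex function without critical points is pseudoconvex. Indeed, if $g(z')<g(z)$, then $\inner{\nabla g(z)}{z''-z}\le0$ for all $z''$ near $z'$, so the inequality is strict at $z'$.

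Let $\mathcal F_n$ be the class of $C^\infty$ functions $f:\R^n\times\R^n\to\R$ such that $f(\cdot,y)$ and $-f(x,\cdot)$ are pseudoconvex for all $x,y\in\R^n$, and $|\nabla f|\le1$ on $K\times K$. These games satisfy the hypotheses of~\cite{FFP,AD,BCC}.

A \emph{query} at a point of $\R^n\times\R^n$ returns the germ of $f$ there, hence its value and all its derivatives. A \emph{method} knows $\X$ and $\eps$, makes adaptive queries and returns a point. It may be randomized, and its other computations are free. We denote by $Q(\X,\eps)$ the least $N$ such that some method making at most $N$ queries returns an $\eps$-equilibrium with probability at least $1/2$, for every $f\in\mathcal F_n$.

Fix a $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,0]$, $\psi=1$ on $[1,\infty)$ and $0\le\psi'\le2$. For $u\in\R^d$ put $\Xi(u)=\psi(2-|u|^2)$. Then $\Xi=1$ on $B$, $\Xi(u)=0$ for $|u|\ge\sqrt2$, and the first two derivatives of $\Xi$ are $O(1)$.

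From now on $L$ is a positive integer and $0<\sigma\le\sigma_0$, where the absolute constant $\sigma_0$ is small enough for the finitely many estimates below. The \emph{path} with nodes $w_0=0$ and $w_1,\dots,w_{2L}\in B$ is
\[
\gamma(\tau)=\sum_{k=1}^{2L}\psi(2\tau-k+1)(w_k-w_{k-1}),\qquad\tau\in\R .
\]
It runs along the segment $[w_k,w_{k+1}]$ during the time $[k/2,(k+1)/2]$. Moreover, $|\gamma'|\le8$ and $\gamma''=O(1)$. Put $\Gamma=\gamma([0,L])$. The path is \emph{separated} if
\begin{equation}\label{sep}
|\gamma(\tau)-\beta\gamma(\tau')|\ge\sigma\qquad\text{for all }\tau,\tau'\in[0,L]\text{ with }\tau'\le\tau-1\text{ and all }\beta\in[0,1].
\end{equation}

A \emph{probe} at $u\in\R^d$ is answered as follows. If $\dist(u,\Gamma)>\sigma$, the answer is ``miss''. Otherwise, let $\tau^*$ be the largest $\tau\in[0,L]$ with $|u-\gamma(\tau)|\le\sigma$. The answer is then the list $w_0,\dots,w_k$, where $k=\min\{2L,\lceil2\tau^*\rceil+6\}$.

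The first lemma gives maps whose fixed point slides along the path. Item 2, which says that they are constant near their approximate fixed points, will be essential.

\begin{lemma}\label{maps}
To each separated path one can associate maps $M_\rho:\R^d\to B$, $\rho\in[0,L]$, with $M_0=0$ and the following properties.
\begin{enumerate}
\item The map $(u,\rho)\mapsto M_\rho(u)$ is $C^\infty$, and its derivatives of order $j=1,2$ are $O(\sigma^{-2j})$.
\item If $|u-M_\rho(u)|<\sigma/128$, then $M_\rho(u)=\gamma(\rho)$.
\item The answer to a probe at $u$ determines $M_\rho(u')$ for all $\rho$ and all $u'$ with $|u'-u|\le\sigma/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E(u)=\{\tau\in[0,L]:|u-\gamma(\tau)|<\sigma/2\}$. By~\eqref{sep}, this set has diameter at most $1$. For $q\in\{\sigma/4,\sigma/16,\sigma/64\}$ put
\[
I_q(u)=\int_0^L\Xi\Big(\frac{u-\gamma(\tau)}{q}\Big)d\tau,\qquad \beta_q(u)=\psi\big(16I_q(u)/q\big).
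\]
The integrand and its derivatives vanish for $\tau\notin E(u)$. If $\dist(u,\Gamma)\le q/2$, the integrand equals $1$ on an interval of length $q/16$, so $I_q(u)\ge q/16$ and $\beta_q(u)=1$. If $\dist(u,\Gamma)\ge\sqrt2q$, then $\beta_q(u)=0$.

On $\Omega=\{u:\dist(u,\Gamma)<\sigma/8\}$ we have $I_{\sigma/4}\ge\sigma/64$, and we define
\[
\bar\tau(u)=\frac1{I_{\sigma/4}(u)}\int_0^L\tau\,\Xi\Big(\frac{u-\gamma(\tau)}{\sigma/4}\Big)d\tau .
\]
This is an average of points of $E(u)$, so $|\bar\tau(u)-\tau|\le1$ for all $\tau\in E(u)$. Next, the function $m(\rho,z)=\int_0^\rho\psi(z+1-p)\,dp$ has first and second derivatives $O(1)$, and for $\rho\ge0$ it satisfies
\[
0\le m(\rho,z)\le\rho,\qquad \min\{\rho,z\}\le m(\rho,z)\le\max\{0,z+1\}.
\]
Set $M_\rho(u)=0$ for $u\notin\Omega$. For $u\in\Omega$ set
\[
M_\rho(u)=\beta_{\sigma/16}(u)\,\gamma(\tau'),\qquad\text{where }\ \tau'=m\big(\rho,\ \bar\tau(u)-3+5\beta_{\sigma/64}(u)\big).
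\]
Clearly $M_0=0$.

1. The map is smooth because the support of $\beta_{\sigma/16}$ lies in $\Omega$. The derivatives of order $j$ of $I_q$ are $O(\sigma^{-j})$, so those of $\beta_q$ are $O(\sigma^{-2j})$. To estimate $\bar\tau$ at $u$, fix $\tau_0\in E(u)$ and write $\bar\tau-\tau_0$ as a quotient with denominator $I_{\sigma/4}$. At $u$ this quotient is at most $1$ in absolute value, and its numerator has derivatives $O(\sigma^{-j})$. Hence $\bar\tau$ has derivatives $O(\sigma^{-2j})$, and the chain rule gives the claim.

2. Assume $|u-M_\rho(u)|<\sigma/128$, and suppose first that $M_\rho(u)\notin\Gamma$. Since $\gamma(0)=0$, we then have $u\in\Omega$, $\tau'>0$ and $\beta_{\sigma/16}(u)<1$. Thus $\dist(u,\Gamma)>\sigma/32$, so $\beta_{\sigma/64}(u)=0$ and $\tau'\le\bar\tau(u)-2$. Any $\tau\in E(u)$ satisfies $\tau\ge\tau'+1$, and~\eqref{sep} gives $|u-M_\rho(u)|\ge\sigma/2$, a contradiction.

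Therefore $M_\rho(u)\in\Gamma$ and $\dist(u,\Gamma)<\sigma/128$, so both cut-offs equal $1$ at $u$. Hence $M_\rho(u)=\gamma(\tau')$ and $\tau'\in E(u)$. It follows that $\bar\tau(u)+1\ge\tau'\ge\min\{\rho,\bar\tau(u)+2\}$, which forces $\tau'=\rho$.

3. After a miss, $u'\notin\Omega$ and $M_\rho(u')=0$. Otherwise $E(u')\subset[0,\tau^*]$, so the formulas above use $\gamma$ only on $[0,\min\{L,\tau^*+3\}]$. There it is given by the answer.
\end{proof}

\begin{lemma}\label{random}
Assume that either
\begin{enumerate}
\item[(i)] $d\ge2$ and $\sigma=L^{-3}$, or
\item[(ii)] $d\ge12$ and $L\le\sigma^{-d/4}$.
\end{enumerate}
Then there are independent random nodes, each taking finitely many values, such that $\gamma$ is separated with probability at least $9/10$ and
\begin{equation}\label{hit}
\Pr\big[\dist\big(u,\gamma([1/2,L])\big)\le\sigma\big]\le1/L\qquad\text{for every }u\in\R^d .
\end{equation}
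\end{lemma}

\begin{proof}
Let $\tau\in[1/2,L]$ and $k=\lfloor2\tau\rfloor\ge1$. Then $\gamma(\tau)$ is a convex combination of at most two nodes, of index at least $k$, and one of them has weight at least $1/2$. If $0\le\tau'\le\tau-1$, then $\gamma(\tau')$ is a convex combination of nodes of index at most $k-1$.

(i) Here $L$ is large, because $\sigma\le\sigma_0$. Let $w_k=(k/(4L),\zeta_k,0,\dots,0)$, with $\zeta_k$ uniform on $\{i/(2L):1\le i\le L\}$. Comparing first coordinates shows that~\eqref{sep} always holds.

The set $\gamma([1/2,L])$ is the graph of a $2L$-Lipschitz function $\zeta$ over $[1/(4L),1/2]$. Let $p$ be the point of this interval nearest to $u_1$. The event in~\eqref{hit} implies $|\zeta(p)-u_2|\le(2L+1)\sigma\le3L^{-2}$. Some $\zeta_k$ has weight at least $1/2$ in $\zeta(p)$. Given the others, it must lie in an interval of length $12L^{-2}<1/(2L)$, which has probability at most $1/L$.

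(ii) Let the nodes be uniform on a maximal subset of $B$ with mutual distances at least $10\sigma$. Comparing volumes, this subset has at least $(10\sigma)^{-d}$ points. A ball of radius $4\sigma$ contains at most one of them. Fix $u$, $\tau$, $\tau'$ and $\beta$, and condition on all nodes except one of weight at least $1/2$ in $\gamma(\tau)$. We find that each of the events
\[
|\gamma(\tau)-u|\le2\sigma,\qquad|\gamma(\tau)-\beta\gamma(\tau')|\le2\sigma
\]
has probability at most $(10\sigma)^d$.

The set of triples $(\tau,\tau',\beta)$ in~\eqref{sep} contains a $(\sigma/17)$-net, for the maximum norm, with $O(L^2\sigma^{-3})$ points. The left side of~\eqref{sep} is $17$-Lipschitz for this norm. Hence~\eqref{sep} fails with probability
\[
O\big(L^2\sigma^{-3}(10\sigma)^d\big)=O\big((10\sigma^{1/4})^d\big)=O(\sigma^{1/4}).
\]
In the same way, a $(\sigma/8)$-net of $[1/2,L]$ bounds the probability in~\eqref{hit} by $O(L\sigma^{-1}(10\sigma)^d)=O(\sigma^{1/4}/L)$.
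\end{proof}

\begin{proposition}\label{probes}
For the random path of Lemma~\ref{random}, a deterministic procedure making at most $L/10$ adaptive probes places one of them within distance $\sigma$ of $\gamma(L)$ with probability at most $1/10$.
\end{proposition}

\begin{proof}
Call the $i$-th probe \emph{lucky} if it is within $\sigma$ of $\gamma([4i-3,L])$. If it is not lucky, its answer can be computed from its location and $w_0,\dots,w_{8i}$. So, as long as no probe has been lucky, the $i$-th probe is a fixed function of $w_0,\dots,w_{8i-8}$. These nodes are independent of $\gamma([4i-3,L])$. By~\eqref{hit}, the $i$-th probe is the first lucky one with probability at most $1/L$. It remains to sum over $i\le L/10$ and to note that a probe within $\sigma$ of $\gamma(L)$ is lucky.
\end{proof}

\section{Zero-Sum GNEPs and Fixed Point Problems}\label{main}

Fix a separated path $\gamma$ and a number $\mu\in[1/L,1]$. We use the parameters
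\begin{gather*}
\delta=\sigma/256,\qquad\kappa=\sigma^3,\qquad A=\kappa^4,\qquad r=\kappa^5,\qquad\ell=\kappa^{13},\\
T=L\kappa^{-7},\qquad\eta=1/(\mu T)\le\kappa^7 .
\end{gather*}
It is convenient to stretch the coordinates $s$ and $t$ by the factor $T$. This maps $\X_\mu$ onto
\[
\mathfrak Y=\{(a,s,b,t):\ |a|\le2,\ |b|\le2,\ t\ge0,\ t+|a-b|^2/\eta\le s\le T\}.
\]

The payoff will be defined through its level sets, with $\lambda\in\R$ denoting the level. Let $\rho(\lambda)=L\psi(2-3\lambda/T)$. Then $\rho=L$ for $\lambda\le T/3$, $\rho=0$ for $\lambda\ge2T/3$, and $\rho'=O(\kappa^7)$. Put
\begin{gather*}
M=M_{\rho(\lambda)}(b),\qquad\chi=\Xi\big((b-M)/\delta\big),\\
W(v)=\Xi(v)\big(M_L(v)-v\big),\qquad J(a)=\Xi(a/R)\,a .
\end{gather*}
Here $R\ge3$ is an absolute constant, so large that $\|D^2J\|\le1/2$. The map $J$ is bounded, and $J(a)=a$ for $|a|\le3$. Define, on $\R^n\times\R^n\times\R$,
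\begin{align*}
h(x,y,\lambda)&=s-\lambda+(1-\kappa)|a|^2-2\inner{J(a)}{M}+|M|^2+\ell\chi\Big\langle W\Big(\frac{a-M}{r}\Big),b\Big\rangle,\\
G(x,y,\lambda)&=t-\lambda-\kappa|b|^2+A\big(h+\chi\arctan(h/\ell)\big).
\end{align*}

The idea is as follows. The constraint keeps $a$ close to $b$, and the first player steers $a$ towards $M$. An equilibrium of level $\lambda$ therefore has $a$ near $\gamma(\rho(\lambda))$. This alone would leave easy equilibria at the levels where $\rho$ is small. But near that point the arctangent is steep. It magnifies the last term of $h$, which is negligible for the first player, until it governs the second one. That term contains a small copy of the whole path. Since the arctangent is increasing, the sublevel sets of the first player remain convex.

\begin{proposition}\label{class}
The equation $G(x,y,\lambda)=0$ has a unique solution $\lambda=F(x,y)$, and the function
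\[
f_\gamma(a,s,b,t)=\frac\kappa T\,F(a,Ts,b,Tt)
\]
belongs to $\mathcal F_n$.
\end{proposition}

\begin{proof}
By Lemma~\ref{maps}, item 1, the derivatives of order $j=0,1,2$ of $W$, and those of $M$ and $\chi$ with respect to $(b,\rho)$, are $O(\kappa^{-j})$. The support of $\chi$ lies in the open set $U=\{(b,\lambda):|b-M|<2\delta\}$. On $U$ we have $|b|\le2$ and, by item 2, $M=\gamma(\rho(\lambda))$, which does not depend on $b$.

\emph{Dependence on $\lambda$.} Write $G_s=\partial_sG$, so that
\begin{equation}\label{Gs}
G_s=A\Big(1+\frac{\chi\ell}{\ell^2+h^2}\Big)\in[A,\,2A/\ell].
\end{equation}
Since $\rho'=O(\kappa^7)$, the quantities $\partial_\lambda M$, $\partial_\lambda\chi$ and $\partial_\lambda h+1$ are $O(\kappa^6)$ everywhere. From
\[
\partial_\lambda G=-1+G_s\,\partial_\lambda h+A\,\partial_\lambda\chi\,\arctan(h/\ell)
\]
we obtain
\begin{equation}\label{Gl}
\tfrac12(1+G_s)\le-\partial_\lambda G\le6A/\ell .
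\end{equation}
Thus $F$ is well defined, and it is $C^\infty$ by the implicit function theorem.

\emph{Dependence on $x$.} With respect to $a$, the last term of $h$ has gradient $O(\ell\kappa^{-1}r^{-1})=O(\kappa^7)$ and Hessian $O(\ell\kappa^{-2}r^{-2})=O(\kappa)$. Hence the eigenvalues of $D_a^2h$ lie in $[1/2,4]$ everywhere, and
\begin{equation}\label{ha}
\nabla_ah=2(1-\kappa)a-2M+O(\kappa^7)\qquad\text{for }|a|\le2 .
\end{equation}
For fixed $(y,\lambda)$, the function $G$ is an increasing function of $h$, and $h$ is convex in $x$. So the set $\{x:F(x,y)\le\lambda\}=\{x:G(x,y,\lambda)\le0\}$ is convex.

\emph{Dependence on $y$.} The derivatives of $h$ of order $j=1,2$ with respect to $b$ are $O(\kappa^{-j})$ everywhere. On $U$ only the last term of $h$ depends on $b$, and it does so only through $\chi$ and the explicit factor $b$. Therefore, on $U$, the same bound holds for $h/\ell$. It follows that it holds everywhere for $\chi\arctan(h/\ell)$. Consequently
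\begin{equation}\label{Gb}
-\nabla_bG=2\kappa b+O(\kappa^3),\qquad-D_b^2G=2\kappa\,\mathrm{Id}+O(\kappa^2).
\end{equation}
Thus $G$ is concave in $y$, and $\{y:F(x,y)\ge\lambda\}=\{y:G(x,y,\lambda)\ge0\}$ is convex.

Finally, $\nabla F=-\nabla_{(x,y)}G/\partial_\lambda G$ gives $\partial_sF>0$ and $\partial_tF>0$. So the quasiconvex functions $F(\cdot,y)$ and $-F(x,\cdot)$ have no critical points and are pseudoconvex. By \eqref{Gl}--\eqref{Gb} and $\nabla_xG=G_s\nabla_xh$, we have $\nabla F=O(1)$ when $|a|,|b|\le2$. Hence $|\nabla f_\gamma|=O(\kappa)\le1$ on $K\times K$.
\end{proof}

The next result shows that every approximate equilibrium reveals the end of the path.

\begin{proposition}\label{equil}
Let $\eps\le\sigma^{129}/(\mu L^2)$, and let $(x,y)=(a,s,b,t)\in\mathfrak Y$ be the stretched image of an $\eps$-equilibrium of $f_\gamma$ on $\X_\mu$. Put $\lambda=F(x,y)$ and $v=(a-M_{\rho(\lambda)}(b))/r$. Then $b$ or $v$ is within distance $\delta$ of $\gamma(L)$.
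\end{proposition}

\begin{proof}
\emph{Step 1: optimality conditions.} The point $(x,y)$ is an $\eps_1$-equilibrium of $F$ on $\mathfrak Y$, where $\eps_1=\eps T/\kappa\le\eta\kappa^{28}$. By~\eqref{Gl}, for all $(x',y),(x,y')\in\mathfrak Y$,
\[
G(x',y,\lambda)\ge-6A\eps_1/\ell,\qquad G(x,y',\lambda)\le6A\eps_1/\ell .
\]
Define $H_1,H_2:\R^d\to\R$ by
\[
h((a',s'),y,\lambda)=s'+H_1(a'),\qquad-G(x,(b',t'),\lambda)=-t'+H_2(b').
\]
Recall that $G(x,y,\lambda)=0$ and that $G$ has slope at least $A$ as a function of $h$. As $6\eps_1/\ell\le\eta\kappa^{14}$, all feasible deviations satisfy
\begin{equation}\label{opt}
\begin{aligned}
s+H_1(a)&\le s'+H_1(a')+\eta\kappa^{14},\\
-t+H_2(b)&\le-t'+H_2(b')+\eta\kappa^{14}.
\end{aligned}
\end{equation}
Both $H_i$ are convex, with Hessians $O(1)$. By~\eqref{ha} and~\eqref{Gb}, $\inner{\nabla H_i(u)}{u}>0$ for $|u|=2$. By convexity along rays, the same holds for $|u|\ge2$.

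Let $\hat a$ and $\hat b$ minimize, respectively,
\begin{align*}
\Phi_1(a')&=H_1(a')+|a'-b|^2/\eta&&\text{over the ball }|a'-b|^2\le\eta(T-t),\\
\Phi_2(b')&=H_2(b')+|b'-a|^2/\eta&&\text{over the ball }|b'-a|^2\le\eta s .
\end{align*}
The first ball contains $a$ and the second contains $b$. The Lagrange rule gives $\omega_1,\omega_2\in[0,1]$ with
\begin{equation}\label{lag}
b=\hat a+\tfrac\eta2\,\omega_1\nabla H_1(\hat a),\qquad a=\hat b+\tfrac\eta2\,\omega_2\nabla H_2(\hat b),
\end{equation}
where $\omega_i=1$ unless the corresponding constraint is active. If a ball is a single point, we take $\omega_i=0$.

If $|\hat a|>2$, then~\eqref{lag} gives $\inner{b}{\hat a}\ge|\hat a|^2$, contradicting $|b|\le2$. So $|\hat a|\le2$, and likewise $|\hat b|\le2$. Hence the gradients in~\eqref{lag} are $O(1)$, and both $\hat a-b$ and $\hat b-a$ are $O(\eta)$. It also follows that
\[
x'=(\hat a,\ t+|\hat a-b|^2/\eta),\qquad y'=(\hat b,\ s-|\hat b-a|^2/\eta)
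\]
are feasible deviations. With $\Delta=s-t-|a-b|^2/\eta\ge0$, the inequalities~\eqref{opt} become
\[
\Delta+\Phi_1(a)-\Phi_1(\hat a)\le\eta\kappa^{14},\qquad\Delta+\Phi_2(b)-\Phi_2(\hat b)\le\eta\kappa^{14}.
\]
By strong convexity, the two differences are at least $|a-\hat a|^2/\eta$ and $|b-\hat b|^2/\eta$. So $|a-\hat a|,|b-\hat b|\le\eta\kappa^7$ and $\Delta\le\eta\kappa^{14}$. In particular $a-b$ and $s-t$ are $O(\eta)$. Adding the equations in~\eqref{lag}, and recalling that $\eta\le\kappa^7$, we arrive at
\begin{equation}\label{foc}
\begin{gathered}
a-b=O(\kappa^7),\qquad s-t=O(\kappa^7),\\
\omega_1\nabla H_1(a)+\omega_2\nabla H_2(b)=O(\kappa^7).
\end{gathered}
\end{equation}

Now $G(x,y,t)=O(1)$, so $\lambda=t+O(1)$ by~\eqref{Gl}. If $\omega_1<1$, then $T-t=|\hat a-b|^2/\eta=O(\eta)$. If $\omega_2<1$, then similarly $s=O(\eta)$. Therefore
\begin{equation}\label{ends}
\omega_1<1\ \Rightarrow\ \rho(\lambda)=0,\qquad\omega_2<1\ \Rightarrow\ \rho(\lambda)=L .
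\end{equation}

\emph{Step 2: the large copy.} From here on, $M$, $\chi$, $h$ and $G_s$ are evaluated at $(x,y,\lambda)$. Put $\omega=\omega_1(1-\kappa)+\kappa\in[\kappa,1]$, and insert~\eqref{ha} and~\eqref{Gb} into~\eqref{foc}. If $\omega_1=1$, we get $b-M=O(\kappa)$. If $\omega_1<1$, then $M=0$ and $\omega_2=1$ by~\eqref{ends}, so $2\omega b=O(\kappa^3)$ and $b=O(\kappa^2)$. In both cases $|b-M|<\delta$, and so $M=\gamma(\rho(\lambda))$ by Lemma~\ref{maps}. If $\omega_2<1$, then $M=\gamma(L)$ and the proof is finished.

\emph{Step 3: the small copy.} Assume $\omega_2=1$. Near $b$ we have $\chi=1$ and $M$ is constant, so the exact formula
\[
\nabla H_2(b)=2\kappa b-\ell G_sW(v)
\]
holds. Moreover $\omega_1M=\omega M$, because $\omega_1=1$ or $M=0$. Hence~\eqref{ha} and~\eqref{foc} yield
\begin{equation}\label{small}
2\omega rv-\ell G_sW(v)=O(\kappa^7).
\end{equation}
If $|v|\ge1$, then $\inner{W(v)}{v}\le0$, as $M_L$ takes values in $B$. The left side of~\eqref{small} would then have norm at least $2\kappa r=2\kappa^6$, which is impossible. So $|v|<1$, and~\eqref{small} gives
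\begin{equation}\label{res}
\ell G_s\,|M_L(v)-v|=O(r).
\end{equation}

It remains to see that $(x,y)$ lies on the steep part of the arctangent. We have $h=s-\lambda+r^2|v|^2-\kappa|a|^2+O(\ell)$. Eliminating $\lambda$ by means of $G=0$ and using~\eqref{foc}, we find
\[
(1+A)h+A\arctan(h/\ell)=s-t+r^2|v|^2+\kappa(|b|^2-|a|^2)+O(\ell)=O(\kappa^7).
\]
The two terms on the left have the same sign. So $\arctan(h/\ell)=O(\kappa^3)$, whence $|h|\le\ell$ and, by~\eqref{Gs}, $\ell G_s\ge A/2$. Now~\eqref{res} gives $|M_L(v)-v|=O(r/A)=O(\kappa)<\delta$. By Lemma~\ref{maps}, $M_L(v)=\gamma(L)$, and so $|v-\gamma(L)|<\delta$.
\end{proof}

\begin{proposition}\label{simul}
A query to $f_\gamma$ can be answered using two probes. If the query point is an $\eps$-equilibrium on $\X_\mu$ with $\eps\le\sigma^{129}/(\mu L^2)$, then one of these probes is within distance $\sigma$ of $\gamma(L)$.
\end{proposition}

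\begin{proof}
Let $(x,y)=(a,s,b,t)$ be the stretched query point, which may lie anywhere. First probe at $b$. By Lemma~\ref{maps}, item 3, this determines $M$ and $\chi$ near $b$, for all $\lambda$.

Let $G_0$ be defined like $G$, with $W$ replaced by $0$. It also satisfies $\partial_\lambda G_0\le-1/2$, and the root $\lambda_0$ of $G_0(x,y,\cdot)$ is now known. Since $G-G_0=O(A)$ everywhere, $|F(x,y)-\lambda_0|<1$.

Next probe at $v_0=(a-M_{\rho(\lambda_0)}(b))/r$. For $|\lambda-\lambda_0|\le1$ we have
\begin{equation}\label{v0}
\big|(a-M_{\rho(\lambda)}(b))/r-v_0\big|=O(\kappa^6/r)=O(\kappa)<\sigma/4 .
\end{equation}
The second answer determines $W$ on the ball of radius $\sigma/2$ about $v_0$. So it determines $G(x',y',\lambda)$ for all $(x',y')$ near $(x,y)$ and all $\lambda$ with $|\lambda-\lambda_0|\le1$. Hence it determines $F$ near $(x,y)$. The last claim follows from Proposition~\ref{equil} and from~\eqref{v0} with $\lambda=F(x,y)$.
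\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm}
There are absolute constants $c_0,\eps_0>0$ such that the following holds for all $n\ge3$ and $0<\eps\le\eps_0$. Let $\X_\mu\subset\R^n\times\R^n$ be given by~\eqref{X}, and put $\alpha_n=\max\{1/400,\ 1-600/n\}$. Then
\begin{enumerate}
\item $Q(\X_1,\eps)\ge c_0\,\eps^{-\alpha_n/2}$;
\item $Q(\X_\mu,\eps)\ge c_0\,\eps^{-\alpha_n}$ for some $\mu=\mu(n,\eps)\in(0,1]$.
\end{enumerate}
In particular, the bound in item 2 is $\Omega(1/\eps)$ when $n\ge\ln(1/\eps)$.
\end{theorem}

\begin{proof}
Let $(L,\sigma)$ be as in Lemma~\ref{random}, let $\mu\in[1/L,1]$, and assume $\eps\le\sigma^{129}/(\mu L^2)$. Take a method with $N$ queries that succeeds with probability at least $1/2$ on every $f\in\mathcal F_n$. Add a last query at its output, and answer all queries by probes, as in Proposition~\ref{simul}. Stop if the answers fit no separated path.

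By Propositions~\ref{class} and~\ref{simul}, on the random path this procedure probes within $\sigma$ of $\gamma(L)$ with probability at least $9/20$. The same is true for some fixed value of its random choices. Proposition~\ref{probes} now gives $2N+2>L/10$, that is,
\begin{equation}\label{QL}
Q(\X_\mu,\eps)>L/20-1 .
\end{equation}

For item 1 take $\mu=1$ and $\eps_*=\sqrt\eps$. For item 2 take $\mu=1/L$ and $\eps_*=\eps$. In both cases the assumption on $\eps$ holds if $\eps_*L\le\sigma^{129}$.

The choice $L=\lfloor\eps_*^{-1/388}\rfloor$, $\sigma=L^{-3}$ satisfies this inequality and condition (i) of Lemma~\ref{random}, and $\sigma\le\sigma_0$ if $\eps_0$ is small. So~\eqref{QL} gives $Q(\X_\mu,\eps)\ge c_0\eps_*^{-1/400}$.

If $n>600$, we may instead take $\sigma=\sigma_0\eps_*^{4/d}$ and $L=\lfloor\sigma^{129}/\eps_*\rfloor$. Then $L\le1/\eps_*\le\sigma^{-d/4}$, which is condition (ii). Moreover,
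\[
\sigma^{129}/\eps_*=\sigma_0^{129}\,\eps_*^{-(1-516/d)},\qquad 1-516/d\ge\max\{0.14,\ 1-600/n\}.
\]
Thus $L$ is large, uniformly in $n$, if $\eps_0$ is small. Then~\eqref{QL} gives $Q(\X_\mu,\eps)\ge c_0\eps_*^{-(1-600/n)}$.

Finally, $\eps^{600/n}\ge e^{-600}$ when $n\ge\ln(1/\eps)$.
\end{proof}

The following proposition shows that the theorem needs both the lack of convexity and the coupling, and that in fixed dimension it is optimal up to the exponent. Its proofs are standard arguments, included for comparison. The one for item 1 uses the accuracy certificates of~\cite{NOR}.

\begin{proposition}\label{upper}
Let $\X\subset K\times K$ be convex, compact and non-empty, and let $0<\eps\le1/2$. For $f\in\mathcal F_n$, an $\eps$-equilibrium can be found deterministically, from values and gradients, with
\begin{enumerate}
\item $O(n\log(1/\eps))$ queries if $f$ is convex--concave;
\item $O(n^2\log^2(1/\eps))$ queries if $\X=X\times Y$;
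\item $(O(1)/\eps)^{2n}$ queries in all cases.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $Z$ be a non-empty convex compact set of dimension at most $2n$ and diameter at most $6$. Put $Z_1=Z$ and let $z_i$ be the centroid of $Z_i$. Given a vector $g_i$, put $Z_{i+1}=\{z\in Z_i:\inner{g_i}{z-z_i}<0\}$. By Gr\"unbaum's inequality~\cite{Gru}, each step multiplies the volume, taken in the affine hull of $Z$, by at most $1-1/e$. After $O(n\log(1/\eps))$ steps, no set $z+\frac\eps6(Z-z)$ fits in the remainder. Hence:
\begin{quote}
$(*)$\quad every $z\in Z$ is within $\eps$ of some $z'\in Z$ such that $\inner{g_i}{z'-z_i}\ge0$ for some $i$.
\end{quote}

1. Take $Z=\X$ and $g_i=(\nabla_xf,-\nabla_yf)(z_i)$. By $(*)$, $\min_i\inner{g_i}{z_i-z}\le\eps$ for all $z\in\X$. The minimax theorem provides convex weights $\xi_i$ with
\begin{equation}\label{cert}
\sum_i\xi_i\inner{g_i}{z_i-z}\le\eps\qquad\text{for all }z\in\X .
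\end{equation}
Let $(\bar x,\bar y)=\sum_i\xi_iz_i$. By convexity--concavity, $f(\bar x,y)-f(x,\bar y)\le\eps$ for all $(x,y)\in\X$. Now take $y=\bar y$ or $x=\bar x$.

2. Let $\bar f(x)=\max_Yf(x,\cdot)$ and $V=\min_X\bar f$. For fixed $x$, apply $(*)$ on $Y$ with the vectors $-\nabla_yf$. By pseudoconcavity, the best point queried, say $y(x)$, satisfies $f(x,y(x))\ge\bar f(x)-\eps$.

Next apply $(*)$ on $X$ with $g_i=\nabla_xf(x_i,y(x_i))$, taking for $z$ a minimizer of $\bar f$. By pseudoconvexity, $f(x_i,y(x_i))\le f(z',y(x_i))\le V+\eps$ for some $i$. So the point $\bar x=x_i$ with least $f(x_i,y(x_i))$ has $\bar f(\bar x)\le V+2\eps$.

By Sion's theorem~\cite{Sion}, $V=\max_Y\min_Xf$. The symmetric procedure thus gives $\bar y$ with $\min_Xf(\cdot,\bar y)\ge V-2\eps$. Then $(\bar x,\bar y)$ is a $4\eps$-equilibrium, and it remains to replace $\eps$ by $\eps/4$.

3. Query an $(\eps/4)$-net of $K\times K$ and choose any $\tilde f\in\mathcal F_n$ with the observed values. Then $|f-\tilde f|\le\eps/2$ on $K\times K$. An exact equilibrium of $\tilde f$ exists~\cite{FFP,BCC}, and it is an $\eps$-equilibrium of $f$.
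\end{proof}

\begin{remark}
The variational reformulation of~\cite{AD,BCC} cannot be replaced by a monotone one, in the following sense. Let $n=3$ and fix $k\ge1$. Suppose that to each $f\in\mathcal F_3$ we could assign a monotone map $\mathcal T_f:\X_1\to\R^6$ such that
\begin{itemize}
\item $|\mathcal T_f|\le1$, and each value of $\mathcal T_f$ is computed from at most $k$ queries to $f$;
\item for $\eps\le1/2$, every $\bar z\in\X_1$ with $\inner{\mathcal T_f(z)}{\bar z-z}\le\eps^k$ for all $z\in\X_1$ is an $\eps$-equilibrium.
\end{itemize}
Use~\eqref{cert} with $g_i=\mathcal T_f(z_i)$ and accuracy $\eps^k$. By monotonicity, $\bar z=\sum_i\xi_iz_i$ would be an $\eps$-equilibrium, found with $O(k^2\log(1/\eps))$ queries. This contradicts Theorem~\ref{thm}.
\end{remark}

\begin{remark}
We have not optimized the constants in $\alpha_n$, and Theorem~\ref{thm} does not cover $n\le2$. The theorem rules out bounds polynomial in $n$ and $\log(1/\eps)$. We do not know whether a number of queries polynomial in $n$ and $1/\eps$ always suffices for the class $\mathcal F_n$.
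\end{remark}

\end{document}
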